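# SEPARATION OF POINTS BY BOUNDED POLYNOMIALS IS UNDECIDABLE: APPLICATIONS TO POLYNOMIAL OPTIMIZATION AND INVARIANT THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimization problem over an unbounded semi-algebraic set can sometimes be moved to a compact set by taking bounded polynomials as new variables. Such variables are known explicitly for certain constraints that are asymptotic with monomials. We prove that no algorithm extends this method to all feasible sets. For sets in $\mathbb R^{15}$ with smooth boundary, given by one rational polynomial inequality of bounded degree, it is undecidable whether some polynomial map is both injective and bounded on the set. It is also undecidable whether the bounded polynomials separate two given points. Hence a bounded polynomial map through which all bounded objectives factor, which always exists, cannot be computed. The same construction shows that it is undecidable whether the invariants of a unipotent matrix group separate two given vectors. In contrast, for a planar semi-algebraic set that is defined over $\mathbb Q$ and is the closure of its interior, we give an algorithm that computes generators of the algebra of bounded polynomials.

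**Keywords:** polynomial optimization, semi-algebraic set, bounded polynomial, undecidability, separating invariants

## 1. INTRODUCTION

Let $G=\{g_1,\dots,g_m\}$ be real polynomials in $n$ variables, and suppose that we want to minimize a polynomial $f$ on
$$S=[G\le s]:=\{x\in\mathbb R^n\mid g_1(x)\le s_1,\dots,g_m(x)\le s_m\}.$$
For compact $S$, Lasserre's hierarchy [1] solves this problem by means of the theorems of Schmüdgen [2] and Putinar [3]. For unbounded $S$, Trang and Toan [4] proposed to change variables first, taking as new variables generators of the algebra $B(S)$ of polynomials bounded on $S$. Every bounded objective then becomes a polynomial on one compact set. This algebra is explicit when $G$ is asymptotic with monomials whose exponents generate the cone of its support [4, 5]. The reduction was carried out for unimodular cones in [4], and for all cones in two variables by Trang [6].

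It is natural to ask whether the new variables can be found without the monomial hypothesis. Plaumann and Scheiderer [7] proved that $B(S)$ is finitely generated for open planar sets. Finite generation fails in higher dimension [7, 8], as it does in Hilbert's fourteenth problem [9]. This failure does not settle the question, because finitely many bounded polynomials always determine the values of all the others. In invariant theory such families are called separating sets [10]. They can be computed for reductive groups. For unipotent groups, generators can be computed whenever the invariant ring is finitely generated [11]. As far as we know, it was open whether separating sets are computable in general, both for bounded polynomials and for invariants.

We show that they are not. Theorem 3 treats sets $[g\le1]\subset\mathbb R^{15}$ with smooth boundary and $g$ rational of bounded degree. It also shows that no algorithm decides whether such a set can be made bounded by an injective polynomial map. Theorem 4 treats unipotent matrix groups. Theorem 5 shows that the plane is different: generators of $B(S)$ are computable for every planar semi-algebraic set over $\mathbb Q$ that is the closure of its interior. The negative results concern the change of variables. A single optimization problem is always solvable by quantifier elimination.

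Our main step turns a linear partial differential equation with polynomial coefficients into a question about bounded polynomials. Three ingredients are borrowed. Encoding Diophantine equations by Euler operators is a known device (see [12]). Extra variables are used in [8] to turn growth conditions into boundedness. The induction in Lemma 1 is in the spirit of Roberts' construction of invariants with a prescribed leading term [13].

Section 2 fixes notation and recalls known results. Section 3 contains the construction and the three theorems.

## 2. PRELIMINARY

We write $\mathbb N$ for the non-negative integers, and $B_D(S)$ for the space of elements of $B(S)$ of degree at most $D$. A set of polynomials *separates* two points if one of its members takes different values at them.

Algorithms receive polynomials with rational coefficients and may return real algebraic numbers. Boundedness of a polynomial of degree at most $D$ is a first-order condition on its coefficients. So a basis of $B_D(S)$ is computable by quantifier elimination [14].

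**Definition 1.** A *reduction map* of $S$ is a polynomial map $\Phi:\mathbb R^n\to\mathbb R^l$, bounded on $S$, such that every $f\in B(S)$ equals $\hat f\circ\Phi$ on $S$ for some function $\hat f$.

The monomial maps of [4, 6] are reduction maps with $\hat f$ polynomial. We require nothing of $\hat f$, which makes our negative result stronger.

**Proposition 1** (see [10, Theorem 2.3.15]). *Every $S\subset\mathbb R^n$ has a reduction map.*

Indeed, the differences $f(x)-f(\tilde x)$ with $f\in B(S)$ generate an ideal of $\mathbb R[x,\tilde x]$. Finitely many of them suffice, and the corresponding $f$ are the components of a reduction map.

**Theorem 1** (Matiyasevich, see [15]). *There is a polynomial $P(\nu,\alpha_1,\dots,\alpha_9)$ with integer coefficients such that no algorithm decides, for $\nu\in\mathbb N$, whether $P_\nu:=P(\nu,\cdot)$ has a zero in $\mathbb N^9$.*

Since $P_\nu(0)$ can be evaluated, the same holds for zeros in $\mathbb N^9\setminus\{0\}$.

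**Theorem 2** (see [7]). *If $S\subset\mathbb R^2$ is open and semi-algebraic, then $B(S)$ is a finitely generated $\mathbb R$-algebra.*

## 3. BOUNDED POLYNOMIALS, DIFFERENTIAL EQUATIONS AND APPLICATIONS

### 3.1. The algebra associated with a differential operator

Let $\xi=(\xi_1,\dots,\xi_r)$ and $d\ge1$, and fix an operator
$$L=\sum_{|\alpha|\le d}m_\alpha(\xi)\,\frac{\partial^\alpha}{\alpha!},\qquad m_\alpha\in\mathbb R[\xi].$$
Put $k=(d+1)^{r+1}$ and $e_i=(d+1)^r+(d+1)^{i-1}$. Expansion in base $d+1$ shows that the numbers $e\cdot\alpha$ with $|\alpha|\le d$ are distinct and less than $k$. If $|\alpha|>d$, then $e\cdot\alpha>k$.

Take a variable $\tau$ and put $\xi_i'=\xi_i+\tau^{e_i}$. For every polynomial $\varphi$, Taylor's formula gives
$$\varphi(\xi')\equiv\sum_{|\alpha|\le d}\frac{\partial^\alpha\varphi(\xi)}{\alpha!}\,\tau^{e\cdot\alpha}\pmod{\tau^{k+1}}.\tag{1}$$
Put $\psi=1+\sum_{|\alpha|\le d}m_\alpha(\xi)\tau^{k-e\cdot\alpha}$. By (1),
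$$\text{the coefficient of }\tau^k\text{ in }\psi\,\varphi(\xi')\text{ is }L\varphi.\tag{2}$$
As $\psi\equiv1\pmod\tau$, there is $\chi\in\mathbb R[\xi,\tau]$ with $\deg_\tau\chi\le k$ and $\chi\psi\equiv1\pmod{\tau^{k+1}}$.

We work in $\mathbb R^{r+6}$ with coordinates $x=(t,w)$, where $w=(\eta,v,\xi,y_1,y_2,z)$. From now on
$$\tau=\eta/t,\qquad \omega=t^{4k+2}v-\eta^{k+1}.$$
Define $w'=(\eta',v',\xi',y_1',y_2',z')$ by
$$\begin{aligned}\eta'&=t^{-2}\eta,& v'&=t^{2k}\omega,& \xi_i'&=\xi_i+\tau^{e_i},\\ y_1'&=t^{-1}y_1,& y_2'&=t^{4k}(y_2-t^{-k}\chi y_1),& z'&=z-t^{-1}\tau^ky_1.\end{aligned}\tag{3}$$
This substitution is triangular, so $\mathbb R[t^{\pm1},w]=\mathbb R[t^{\pm1},w']$. We study the algebra
$$B_L:=\mathbb R[t,w]\cap\mathbb R[t^{-1},w'].$$
The purpose of $v$ is to make $\eta$ behave like a nilpotent element, so that the truncated expansion (1) governs $B_L$.

We also put
$$A=\mathbb R[t,\eta,v,\xi],\qquad A'=\mathbb R[t^{-1},\eta',v',\xi'],\qquad K=A[t^{-1}],$$
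and let $J$ be the ideal $(v,\omega)=(v,\tau^{k+1})$ of $K$. Since $t^{2k}v=\eta'^{\,k+1}+t^{-4k-2}v'$, we have
$$v,\ \omega\in t^{-2k}A'.\tag{4}$$

**Lemma 1.** *We have* (i) $J\subset tA+A'$ *and* (ii) $K=tA+t^{2k}A'$.

*Proof.* Let $K_0=\mathbb R[t^{\pm1},\eta,v]$ and $J_0=(v,\omega)K_0$. Because $\eta^{k+1}=t^{4k+2}v-\omega$, the space $K_0$ is spanned by the products
$$t^i\eta^jv^a\omega^b,\qquad i\in\mathbb Z,\quad 0\le j\le k,\quad a,b\in\mathbb N.$$
Those with $a+b\ge1$ span $J_0$. If $i\ge1$, the product lies in $tA$. If $i\le0$, it lies in $t^{2k-2k(a+b)}A'$ by (4). Hence
$$J_0=(J_0\cap tA)+(J_0\cap A'),\qquad K_0=(K_0\cap tA)+(K_0\cap t^{2k}A').\tag{5}$$

Now $J=J_0[\xi]$, and we prove (i) by induction on the degree in $\xi$. For $c\in J_0$, write $c=c_1+c_2$ according to (5). Then
$$c\,\xi^\alpha=c_1\xi^\alpha+c_2\xi'^\alpha+c_2(\xi^\alpha-\xi'^\alpha).$$
The first term lies in $tA$ and the second in $A'$. The third lies in $J$ and has smaller degree in $\xi$. This proves (i). The same induction with the second equality in (5) proves (ii). □

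Let $p$ be the origin of $\mathbb R^{r+6}$, and let $q$ be the point with $z=1$ and all other coordinates zero.

**Proposition 2.** *The following statements are equivalent:*

(i) *$B_L$ separates $p$ and $q$.*

(ii) *There is a polynomial $\varphi\in\mathbb R[\xi]$ with $L\varphi=1$.*

*Moreover, if $F\in B_L$ separates $p$ and $q$, then $\varphi$ can be chosen with $\deg\varphi\le\deg F$.*

*Proof.* For $h_0,h_1,h_2\in A$, formulas (3) give
$$h_0z+h_1y_1+h_2y_2=h_0z'+h\,y_1'+t^{-4k}h_2\,y_2',$$
where
$$h=h_0\tau^k+th_1+t^{1-k}\chi h_2.\tag{6}$$
The elements $y_1',y_2',z'$ are algebraically independent over $K$. So this linear form belongs to $B_L$ if and only if
$$h_0\in A',\qquad h\in A',\qquad h_2\in t^{4k}A'.\tag{7}$$

*Assume* (ii). By (2), $\psi\varphi(\xi')\equiv\gamma+\tau^k\pmod{\tau^{k+1}}$, where $\gamma\in\mathbb R[\xi,\tau]$ and $\deg_\tau\gamma<k$. Multiplying by $\chi$ and using Lemma 1(i), we get
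$$\tau^k+\chi\gamma\in\varphi(\xi')+J\subset tA+A'.\tag{8}$$
Lemma 1(ii) gives $K=t^{2k+1}A+t^{4k}A'$. So there is $h_2\in t^{4k}A'$ with
$$h_2-t^{k-1}\gamma\in t^{2k+1}A.$$
Both $t^{k-1}\gamma$ and $t^k\chi$ lie in $A$. Therefore $h_2\in A$ and $t^{1-k}\chi h_2-\chi\gamma\in tA$. By (8), we can choose $h_1\in A$ so that (7) holds with $h_0=1$. Then $z+h_1y_1+h_2y_2$ belongs to $B_L$ and takes the values $0$ at $p$ and $1$ at $q$.

*Assume* (i), and let $F\in B_L$ separate $p$ and $q$. The restriction of $F$ to the $z$-axis contains a term $z^l$ with $l\ge1$. By (3), $B_L$ is graded by the degree in $(y_1,y_2,z)$ and is stable under $\partial/\partial z=\partial/\partial z'$. Take the component of $F$ of degree $l$ and differentiate it $l-1$ times in $z$. We obtain
$$h_0z+h_1y_1+h_2y_2\in B_L,\qquad h_0(0)\ne0.$$
After scaling, $h_0(0)=1$.

The ring $K/J$ consists of the Laurent polynomials in $t$ over $\mathbb R[\xi,\tau]/(\tau^{k+1})$. Write $[c]_i$ for the coefficient of $t^i$ in the image of $c\in K$. We use two facts.

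(a) If $c\in A$, then $[c]_i=0$ for $i<0$ and $\deg_\tau[c]_i\le i$ for $i\ge0$. Indeed, the image of $A$ is generated by $t$, $t\tau$ and $\xi$.

(b) If $c\in A'$, then $[c]_0=\varphi(\xi')$ for some polynomial $\varphi$. Indeed, the image of $A'$ is generated by $t^{-1}$, $t^{-1}\tau$ and $\xi'$.

Both facts apply to $h_0$. Thus $[h_0]_0=\varphi_0(\xi')$ for some $\varphi_0$, and this element does not involve $\tau$. By (1), all first derivatives of $\varphi_0$ vanish. Hence $[h_0]_0=1$.

Put $\gamma=[h_2]_{k-1}$, so that $\deg_\tau\gamma<k$ by (a). From (6), (7), (a) and (b) we obtain a polynomial $\varphi$ with
$$\varphi(\xi')=[h]_0=\tau^k+\chi\gamma.$$
Multiplication by $\psi$ gives $\psi\varphi(\xi')\equiv\tau^k+\gamma\pmod{\tau^{k+1}}$. By (2), $L\varphi=1$. Finally $\varphi=\gamma|_{\tau=0}$, so $\deg\varphi\le\deg F$. □

### 3.2. The change of variables cannot be computed

We first realize $B_L$ as an algebra of bounded polynomials. Put
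$$\begin{aligned}\sigma&=t^2+\eta^2+(v-1)^2+\|\xi\|^2+y_1^2+y_2^2+(z^2-z)^2,\\ \sigma'&=(\eta'-1)^2+v'^2+\|\xi'\|^2+y_1'^2+y_2'^2+z'^2.\end{aligned}$$
Choose $N\ge1$ so large that $t^{2N-2}\sigma'\in\mathbb R[t,w]$ and $\sigma\in t^{2N-1}\mathbb R[t^{-1},w']$. For $0<\varepsilon\le1$, define the polynomial
$$g=\sigma+t^{2N}(\sigma'-\varepsilon).\tag{9}$$
Note that $g(p)=g(q)=1$.

**Lemma 2.** *The polynomial* (9) *has the following properties.*

(i) *$B([g\le s])=B_L$ for every $s>0$.*

(ii) *Some finite subset of $B_L$ separates every pair of distinct points of $[g\le1]$, except possibly the pair $\{p,q\}$.*

(iii) *For all but finitely many $\varepsilon$, the number $1$ is a regular value of $g$.*

*Proof.* (i) On the part of $[g\le s]$ where $|t|\le1$, we have $\sigma\le s+1$, so this part is compact. On the part where $|t|\ge1$, we have $\sigma'\le s+1$, so $t^{-1}$ and $w'$ are bounded. Hence $B_L\subset B([g\le s])$.

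Conversely, write $F\in B([g\le s])$ as a finite sum $\sum_{i\in\mathbb Z}F_i(w')t^i$. Fix $w'$ in the open ball $\sigma'<\varepsilon$ and let $t\to+\infty$. Then $g\to-\infty$, so $F$ stays bounded. Thus every $F_i$ with $i>0$ vanishes on the ball, and $F\in B_L$.

(ii) By (4), for large $l$ the polynomials $v$, $\omega$, $v^lx_i$ and $\omega^lx_i$, where $1\le i\le r+6$, all belong to $B_L$. If they do not separate two distinct points, then $v=\omega=0$ at both points. That is, $v=\eta=0$.

On the subspace $v=\eta=0$ we have $\sigma'\ge1$ for $t\ne0$. So $g\ge\sigma\ge1$ on this subspace, and there $\sigma=1$ only at $p$ and $q$.

(iii) On $t=0$, the values and gradients of $g$ and $\sigma$ agree, and the critical values of $\sigma$ are $0$ and $1/16$. On $t\ne0$, we have
$$g-1=t^{2N}(\Psi-\varepsilon),\qquad \Psi=\sigma'+t^{-2N}(\sigma-1).$$
It suffices that $\varepsilon$ avoid the critical values of $\Psi$. These are finite in number by the semi-algebraic Sard theorem. □

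We now choose the operator. For $P\in\mathbb R[\alpha_1,\dots,\alpha_r]$, put
$$Q(\alpha)=(\alpha_1+\dots+\alpha_r)P(\alpha)^2,\qquad L_P=\sum_{i=1}^r\partial_i-Q(\xi_1\partial_1,\dots,\xi_r\partial_r).$$

**Lemma 3.** *The equation $L_P\varphi=1$ has a polynomial solution if and only if $P$ has a zero in $\mathbb N^r\setminus\{0\}$. Every exponent of maximal degree in a solution is such a zero.*

*Proof.* Let $\delta_1,\dots,\delta_r$ be the unit vectors. For $\varphi=\sum c_\beta\xi^\beta$, the coefficient of $\xi^\beta$ in $L_P\varphi$ is
$$\sum_i(\beta_i+1)c_{\beta+\delta_i}-Q(\beta)c_\beta.\tag{10}$$
If $L_P\varphi=1$, then $\varphi$ is not constant. At an exponent $\beta$ of maximal degree, (10) gives $Q(\beta)=0$, so $P(\beta)=0$.

Conversely, let $\alpha\in\mathbb N^r\setminus\{0\}$ be a zero of $P$ with $|\alpha|$ minimal. Put $c_\alpha=1$, and put $c_\beta=0$ unless $0\ne\beta\le\alpha$ componentwise. For the remaining $\beta$ we have $Q(\beta)>0$. Define these $c_\beta$, by descending induction on $|\beta|$, so that (10) vanishes. They are all positive. Then $L_P\varphi$ is the positive constant $\sum_ic_{\delta_i}$, and we rescale $\varphi$. □

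**Theorem 3.** *There are points $p,q\in\mathbb Z^{15}$ and a computable sequence of polynomials $g_\nu\in\mathbb Q[x_1,\dots,x_{15}]$ of bounded degree, with $g_\nu(0)=0$, such that $1$ is a regular value of $g_\nu$, the set $S_\nu=[g_\nu\le1]$ contains $p$ and $q$, and $B([g_\nu\le s])$ is independent of $s>0$. For this sequence:*

(i) *No algorithm decides, given $\nu$, whether $B(S_\nu)$ separates $p$ and $q$.*

(ii) *No algorithm decides, given $\nu$, whether some polynomial map is injective and bounded on $S_\nu$.*

(iii) *No computable function of $\nu$ bounds the least degree of a reduction map of $S_\nu$. In particular, no algorithm computes a reduction map of $S_\nu$.*

*Proof.* Take $P_\nu$ from Theorem 1. Apply the construction with $r=9$ and $L=L_{P_\nu}$. The numbers $d$, $k$ and $N$ can be chosen independently of $\nu$, so the degree of $g$ is bounded. By Lemma 2(iii) and quantifier elimination, we can find $\varepsilon\in\{1,\frac12,\frac13,\dots\}$ for which $1$ is a regular value of $g$.

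The polynomial $g$ vanishes at the point with $v=1$ and all other coordinates zero. Move the origin to this point and call the resulting polynomial $g_\nu$. Independence of $s$ follows from Lemma 2(i).

(i) By Lemma 2(i), Proposition 2 and Lemma 3, $B(S_\nu)$ separates $p$ and $q$ if and only if $P_\nu$ has a zero in $\mathbb N^9\setminus\{0\}$. This is undecidable by Theorem 1.

(ii) By Lemma 2(ii), an injective bounded polynomial map exists if and only if $B(S_\nu)$ separates $p$ and $q$.

(iii) Suppose that $S_\nu$ has a reduction map of degree at most $D$. Then $B(S_\nu)$ separates $p$ and $q$ if and only if $B_D(S_\nu)$ does. A computable bound $D=D(\nu)$ would therefore contradict (i). □

In [4, 6] the constraint polynomials are themselves bounded on the feasible set. Parts (i) and (iii) remain true under this restriction, in $16$ variables. Indeed, take $\tilde g_\nu(x,u)=(u^2+g_\nu(x)-1)^2$ and any fixed rational $s>0$. Since
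$$[\tilde g_\nu\le s]\subset[g_\nu\le1+\sqrt s]\times\mathbb R,$$
the algebra $B([\tilde g_\nu\le s])$ contains $B(S_\nu)$. Conversely, let $F$ be bounded on $[\tilde g_\nu\le s]$. Take its even part in $u$ and replace $u^2$ by $1-g_\nu$. The result lies in $B(S_\nu)$ and takes the values $F(p,0)$ and $F(q,0)$ at $p$ and $q$.

**Example 1.** Take $r=1$, $\varepsilon=1$ and $P(\alpha)=\alpha-\nu$, where $\nu$ is real. Then (9) is a polynomial in seven variables, of bounded degree, whose coefficients are polynomials in $\nu$. By Proposition 2 and Lemmas 2 and 3, the set $[g\le1]$ admits an injective bounded polynomial map exactly when $\nu$ is a positive integer. Every such map has degree at least $\nu$. So already in seven variables, the existence of this change of variables is not a semi-algebraic condition on the constraint.

### 3.3. Invariants of unipotent groups

Let a unipotent group act on $W\times\mathbb R^M$, where $W$ is an affine space. We call the action *triangular over $W$* if two conditions hold. The group acts on $W$ by affine maps. It adds to each remaining coordinate a polynomial in the group element, the point of $W$ and the earlier coordinates. When $W$ is a point, we say *triangular*.

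**Lemma 4.** *From an operator $L$ with coefficients in $\mathbb Q[\xi]$, one can compute a triangular action of the additive group $\mathbb R^2$ on $\mathbb R^{r+9}$ and two rational points that are separated by its invariants if and only if $B_L$ separates $p$ and $q$.*

*Proof.* Write (3) as $w_j'=t^{n_j}w_j+\rho_j$. Then:

- $\rho_j=0$ for the coordinates $\eta$ and $y_1$;
- $\rho_j\in\eta\,\mathbb R[t^{\pm1},\eta]$ for $v$ and the $\xi_i$;
- $\rho_j\in y_1\mathbb R[t^{\pm1},\eta,\xi]$ for $y_2$ and $z$.

Take new variables $a,c,b_2,b_4$ and put $t=c/a$. We split $\eta$ and $y_1$ into two summands each, in the manner of Nagata [9].

For the coordinates $v$ and $\xi_i$, choose $l$ so large that each
$$\theta_j=(ac)^lc^{-n_j}\rho_j/(a^2\eta)$$
is a polynomial in $a$, $c$ and $a^2\eta$. Define $b_1$ and $u_j$ by
$$a^2\eta=c^2\eta'=a^lb_1+c^lb_2,$$
$$u_j=a^{-n_j}w_j+a^{-l}b_2\theta_j=c^{-n_j}w_j'-c^{-l}b_1\theta_j.\tag{11}$$
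For the coordinates $y_2$ and $z$, choose $l'$ so large that each
$$\theta_j=(ac)^{l'}c^{-n_j}\rho_j/(ay_1)$$
is a polynomial in $a,c,b_1,b_2$ and the $u_j$ already defined. Define $b_3$ by $ay_1=cy_1'=a^{l'}b_3+c^{l'}b_4$. Define the last two $u_j$ by (11), with $l',b_3,b_4$ in place of $l,b_1,b_2$.

Let $R=\mathbb R[a,c,b_1,\dots,b_4,(u_j)]$. These formulas give
$$R[a^{-1}]=\mathbb R[a^{\pm1},t,w,b_2,b_4],\qquad R[c^{-1}]=\mathbb R[c^{\pm1},t^{-1},w',b_1,b_3].$$
Thus $R$ is a polynomial ring in its $r+9$ generators, and $R=R[a^{-1}]\cap R[c^{-1}]$.

Let $(\lambda,\mu)\in\mathbb R^2$ fix $a,c,w$ and add
$$(-\lambda c^l,\ \lambda a^l,\ -\mu c^{l'},\ \mu a^{l'})$$
to $(b_1,b_2,b_3,b_4)$. It adds $\lambda\theta_j$ or $\mu\theta_j$ to $u_j$, so this is a triangular action on $R$. Its invariant ring is
$$\mathbb R[a^{\pm1},t,w]\cap\mathbb R[c^{\pm1},t^{-1},w']=\bigoplus_{i\in\mathbb Z}a^i\big(\mathbb R[t,w]\cap t^i\,\mathbb R[t^{-1},w']\big).$$
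The summand with $i=0$ is $B_L$.

Let $u_z$ be the coordinate attached to $z$. Consider the plane on which all generators of $R$ other than $a$ and $u_z$ vanish. At its points with $a\ne0$, we have $(t,w)=(0,\dots,0,u_z)$. An invariant $\sum_i a^iF_i$ therefore restricts to
$$\sum_i a^iF_i(0,\dots,0,u_z).$$
This restriction is a polynomial in $a$ and $u_z$. Its values at $(a,u_z)=(0,0)$ and $(0,1)$ are $F_0(p)$ and $F_0(q)$. These are the two required points. □

**Lemma 5.** *From a triangular action over $\mathbb Q$ and two rational points, one can compute a unipotent matrix group over $\mathbb Q$ and two rational vectors that are separated by its invariants if and only if the original points are separated by invariants. The size of the matrices is bounded in terms of the dimension of the space and the degree of the action.*

*Proof.* Let $H$ act on $W\times\mathbb R^M$, triangularly over $W$, with $M\ge1$. We show how to lower $M$ by one.

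Write the action on $W$ and the first further coordinate as
$$h(x,u)=(hx,\ u+\rho(h,x)).$$
Let $\mathcal P$ be the space of polynomials on $W$ of degree at most $D$, where $D\ge\max(1,\deg_x\rho)$. The group $H$ acts affinely on $\mathcal P$ by moving graphs:
$$(h\pi)(hx)=\pi(x)+\rho(h,x).$$
Let $T$ be the additive group of affine maps $\kappa:W\to\mathcal P$ with $\kappa(x)(x)=0$ for all $x$. It acts affinely on $W\times\mathcal P$ by $(x,\pi)\mapsto(x,\pi+\kappa(x))$, and $H$ normalizes it.

The evaluation map $(x,\pi)\mapsto(x,\pi(x))$ is $H$-equivariant and $T$-invariant. The constant polynomials give a polynomial section of it. Its fibres are $T$-orbits. Indeed, a polynomial in $\mathcal P$ vanishing at $x^0$ has the form $\sum_i(X_i-x_i^0)\pi_i$ with $\deg\pi_i<D$. This is $\kappa(x^0)$ for the element $\kappa(x)=\sum_i(X_i-x_i)\pi_i$ of $T$. Hence the $T$-invariant polynomials are exactly the pull-backs of polynomials on $W\times\mathbb R$.

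Let the unipotent group $T\rtimes H$ act on the other $M-1$ coordinates through the evaluation map. This action is triangular over $W\times\mathcal P$ and has the same invariant ring. We lift the two points by the section.

After $M$ steps, the action is affine on the whole space. Homogenize it with one new invariant coordinate, and give that coordinate the value $1$ at both points. The invariants of this linear action restrict to exactly those of the affine action. The dimensions and degrees in each step are bounded in terms of those in the previous step. □

**Theorem 4.** *There is an integer $m$ with the following property. No algorithm decides, for a unipotent subgroup $H\subset GL_m$ given by a rational basis of its Lie algebra and for two vectors in $\mathbb Q^m$, whether some $H$-invariant polynomial separates the vectors. In particular, no algorithm computes a finite separating set of invariants for all such $H$.*

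*Proof.* Apply Lemmas 4 and 5 to $L_{P_\nu}$. The exponents $l$ and $l'$ can be chosen independently of $\nu$, so the matrix size is bounded. Adding trivial summands makes it constant. By Proposition 2 and Lemma 3, the two vectors are separated if and only if $P_\nu$ has a zero in $\mathbb N^9\setminus\{0\}$. Now apply Theorem 1. □

Complex invariants are spanned by real ones, so Theorem 4 holds over $\mathbb C$ as well.

### 3.4. The case of two variables

**Theorem 5.** *There is an algorithm that computes finitely many generators of $B(S)$ for every semi-algebraic set $S\subset\mathbb R^2$ that is defined over $\mathbb Q$ and is the closure of its interior. For these sets a reduction map is therefore computable, and the questions in Theorem 3*(i) *and* (ii) *are decidable.*

*Proof.* We use the compatible completions of [7]. Let $\Gamma$ be an algebraic curve containing the boundary of $S$. Starting from $\mathbb P^2$, blow up real points at infinity until $\Gamma$ together with the divisor at infinity has normal crossings at every real point at infinity. We obtain a smooth projective surface $X$ whose divisor at infinity is a tree of real projective lines. Let $\ell$ be the strict transform of the original line at infinity.

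Near a real point at infinity, the closure $\overline S\subset X(\mathbb R)$ is a union of closed quadrants. So each component at infinity either misses $\overline S$ or meets it in a set containing an arc. Let $\Delta$ be the union of the components that miss $\overline S$. A function regular on $X\setminus\Delta$ is bounded on the compact set $\overline S$. A polynomial with a pole along any other component is unbounded on $S$. Hence
$$B(S)=\mathcal O(X\setminus\Delta).\tag{12}$$
The surface $X$, the curve $\Delta$ and the intersection matrix of its components are computable. There are two cases.

*Case 1: the matrix has a positive eigenvalue.* Some divisor supported on $\Delta$ has positive self-intersection. Replacing its coefficients by their absolute values, we may take it effective. By Riemann–Roch it is big, so $B(S)$ has fraction field $\mathbb R(x_1,x_2)$.

For $D=1,2,\dots$, let $\Phi$ be given by a basis of $B_D(S)$, and put $C=\mathbb R[\Phi]$. Test the following conditions, using standard algorithms of commutative algebra and quantifier elimination.

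(a) $C$ is normal, with fraction field $\mathbb R(x_1,x_2)$.

(b) Each prime divisor of $\operatorname{Spec}C$ along which $x_1$ or $x_2$ has a pole contains infinitely many points of $\overline{\Phi(S)}$.

Suppose that both hold, and let $f\in B(S)$. A pole of $f$ on $\operatorname{Spec}C$ could only lie along a divisor in (b), and it would make $f$ unbounded on $S$. So $f\in C$ by normality, and $C=B(S)$.

It remains to see that the test eventually succeeds. By Theorem 2, applied to the interior of $S$, we have $C=B(S)$ for large $D$. Then (a) holds. By (12), $C$ is the Krull domain defined by the prime divisors of $X\setminus\Delta$. Every localization of a Krull domain at a height-one prime occurs in each defining family of discrete valuation rings [16, Theorem 12.3]. So a divisor in (b) is the birational image of a component at infinity outside $\Delta$. That component contains an arc of $\overline S$, and (b) follows.

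*Case 2: the matrix is negative semi-definite.* Let $f\in B(S)$ be non-constant. Its polar divisor $E$ is supported on $\Delta$. It is linearly equivalent to the zero divisor $E_0$ and has no component in common with it. Hence
$$0\le E\cdot E_0=E^2\le0,$$
and $f$ is a morphism $X\to\mathbb P^1$.

The curve in the Stein factorization of $f$ is rational and has real points, so it is $\mathbb P^1$. A non-constant morphism $\mathbb C^2\to\mathbb P^1$ omits at most one point, so only one point of this curve lies over $\infty$. Thus $f\in\mathbb R[h]$ for a polynomial $h\in B(S)$ whose fibres on $X$ are connected.

The polar divisor $E_h$ is a fibre, so $E_h^2=0$. By semi-definiteness, $E_h$ lies in the kernel of the matrix. Its support is therefore a connected component $\Delta_0$ of $\Delta$. Moreover, $\ell$ occurs in $E_h$ with coefficient $\deg h$.

We use two facts about a connected fibre [17, III.8.2 and III.8.3]. The kernel of its intersection matrix has dimension one. If its support is simply connected, then its multiplicities are coprime. Since $\Delta_0$ is a tree of lines, $E_h$ is the primitive positive generator of that kernel.

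This gives the algorithm. If $\ell\not\subset\Delta$, or if the connected component of $\Delta$ containing $\ell$ has no such generator, then $B(S)=\mathbb R$. Otherwise let $D$ be the coefficient of $\ell$ in the generator. Then $B_D(S)$ generates $B(S)$.

In both cases the generators form a reduction map. Separation of two given rational points, and injectivity on $S$, can be tested on this map by quantifier elimination. □

## 4. CONCLUSION

We have examined whether the passage from an unbounded feasible set to a compact one, through bounded polynomials, can be made algorithmic. It can for planar semi-algebraic sets over $\mathbb Q$ that are the closure of their interior. It cannot in $15$ variables, even for one constraint of bounded degree with smooth boundary. Some restriction on the constraints, such as the monomial asymptotic condition of [4, 6], is therefore unavoidable. The same construction shows that separating invariants of unipotent matrix groups are not computable.

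We have not settled these decision problems in dimensions $3$ to $14$. We also do not know whether finite generation of $B(S)$, or the equality $B(S)=\mathbb R$, is decidable in general.

## REFERENCES

[1]. J. B. Lasserre, Global optimization with polynomials and the problem of moments, SIAM J. Optim., 11 (2001) 796-817.

[2]. K. Schmüdgen, The K-moment problem for compact semi-algebraic sets, Math. Ann., 289 (1991) 203-206.

[3]. M. Putinar, Positive polynomials on compact semi-algebraic sets, Indiana Univ. Math. J., 42 (1993) 969-984.

[4]. D. T. T. Trang, H. M. Toan, Polynomial optimization on some unbounded closed semi-algebraic sets, J. Optim. Theory Appl., 183 (2019) 352-363.

[5]. D. T. T. Trang, H. M. Toan, N. T. Hong, Algebra of polynomials bounded on a semi-algebraic set $[f\le r]$, Acta Math. Vietnam., 46 (2021) 821-838.

[6]. D. T. T. Trang, Monomial asymptotic polynomials and applications to polynomial optimization problems, Transport and Communications Science Journal, 75 (2024). https://doi.org/10.47869/tcsj.75.7.7

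[7]. D. Plaumann, C. Scheiderer, The ring of bounded polynomials on a semi-algebraic set, Trans. Amer. Math. Soc., 364 (2012) 4663-4682.

[8]. P. Mondal, T. Netzer, How fast do polynomials grow on semialgebraic sets?, J. Algebra, 413 (2014) 320-344.

[9]. M. Nagata, On the 14-th problem of Hilbert, Amer. J. Math., 81 (1959) 766-772.

[10]. H. Derksen, G. Kemper, Computational Invariant Theory, first ed., Springer, Berlin, 2002.

[11]. H. Derksen, G. Kemper, Computing invariants of algebraic groups in arbitrary characteristic, Adv. Math., 217 (2008) 2089-2129.

[12]. S. A. Abramov, M. Petkovšek, On polynomial solutions of linear partial differential and (q-)difference equations, in: Computer Algebra in Scientific Computing, Lecture Notes in Comput. Sci. 7442, Springer, Berlin, 2012, pp. 1-11.

[13]. P. Roberts, An infinitely generated symbolic blow-up in a power series ring and a new counterexample to Hilbert's fourteenth problem, J. Algebra, 132 (1990) 461-473.

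[14]. S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, second ed., Springer, Berlin, 2006.

[15]. J. P. Jones, Universal Diophantine equation, J. Symbolic Logic, 47 (1982) 549-571.

[16]. H. Matsumura, Commutative Ring Theory, Cambridge University Press, Cambridge, 1986.

[17]. W. Barth, K. Hulek, C. Peters, A. Van de Ven, Compact Complex Surfaces, second ed., Springer, Berlin, 2004.
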